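# Control of Port-Hamiltonian Systems by Boundary Motion Alone: A Sharp Criterion for Lossless Strictly Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear port-Hamiltonian systems of conservation laws on an interval whose end points are the only actuators. The coefficients are constant, the characteristic velocities are distinct and nonzero, and each end carries a lossless termination that moves with it. We prove that every nonzero state can be steered arbitrarily close to every state with the same linear Casimirs if and only if the reflections connect all wave families and at least one reflection splits a wave. In that case, given enough time, arbitrarily slow motions of one end suffice, and so do arbitrarily small and slow motions of both ends. No arithmetic condition on the velocities is needed. As a consequence, all energy not tied to the Casimirs can be extracted, to any accuracy, through the moving boundary. This is impossible for a single transmission line.

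## 1 Introduction

Boundary port-Hamiltonian (pH) systems describe distributed physical systems through the power that crosses their boundary [2]. Diagne and Maschke [3] extended this description to a moving interface. Meijer, Das and Weiland [1] extended it to an interval with moving ends, with energy-based control as a main motivation. Their power balance shows that the motion opens an additional port. They treat the motion as given, and they do not ask what can be achieved through this port.

For their running example, an ideal transmission line (TL), little can be achieved. A moving mirror only reparametrizes the wave that it reflects [4], so the range of the wave's potential is preserved. Control results for waves on moving intervals, such as [5], prescribe the motion and add a separate boundary input. Bilinear results for waves, such as [6, 7], use a multiplicative potential. The domain itself has been used as the control for the Schrödinger equation: there are local exact results [8] and global approximate results [9] in one dimension, and global approximate results in higher dimensions [10].

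Hyperbolic systems raise three further difficulties. The propagators are not unitary. The control term has the same differential order as the drift. Finally, if the velocities are commensurate, every spectral gap occurs infinitely often, and changing the length of the interval only rescales the spectrum.

We address two questions. Which lossless systems can be controlled through the motion of their boundary alone? How much of their energy can be recovered in this way?

We answer both for constant-coefficient conservation laws with distinct nonzero characteristic velocities. Theorem 1 gives a necessary and sufficient condition for approximate controllability, which depends only on the zero pattern of the reflection matrices. Theorem 2 shows that, under this condition, a symplectic form is the only obstruction to steering finitely many independent states with zero Casimirs simultaneously. Corollary 1 identifies the available storage and all continuous storage functions. We know of no earlier controllability criterion for hyperbolic systems on an interval actuated only by the position of its ends.

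Several ideas in the proof have earlier sources.

- The change to a fixed interval is that of [1], with a different weight. The logarithmic modes of a uniformly expanding interval are classical [4, 11].
- Resonant excitation [12] and the removal of resonances by analytic perturbation [13, 14] come from quantum control.
- The passage to small amplitudes uses a geometric phase in the sense of Berry [15].

The main new step is Theorem 3: for all but countably many constant velocities of one end, the spectral gaps are distinct, apart from an unavoidable symmetry. The generic simplicity theorems for metric graphs [16, 17] vary all edge lengths independently. Here only one curve of transit times is available. We follow it to the velocity at which the end keeps pace with a wave, where one transit time diverges logarithmically and becomes analytically independent of the others.

Section 2 defines the systems. Section 3 states the results, Section 4 applies them to energy extraction, and Section 5 concludes. The proofs are in the Appendix.

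## 2 Notation and preliminaries

Inner products are conjugate-linear in the first argument, and real spaces are complexified when eigenfunctions are used. We write $K_{SU}$ for the submatrix of $K$ with rows in $S$ and columns in $U$. A dot denotes $\mathrm d/\mathrm dt$.

### 2.1 Lossless moving-boundary pH systems

Consider the systems of [1] without a zero-order term:

$$\partial_t x=J_1\partial_s(Qx),\quad a(t)<s<b(t),\qquad H(x)=\tfrac12\int_a^b x^\top Qx\,\mathrm ds, \tag{1}$$

with $x(t,s)\in\mathbb R^n$. The effort seen by an observer moving with the end $c\in\{a,b\}$ is

$$e_c=(Q+\dot cJ_1^{-1})\,x(t,c(t)),$$

so that $\frac{\mathrm d}{\mathrm dt}\int_a^bx\,\mathrm ds=J_1(e_b-e_a)$. The terminations are fixed subspaces $\mathcal L_a,\mathcal L_b\subset\mathbb R^n$:

$$e_a\in\mathcal L_a,\qquad e_b\in\mathcal L_b. \tag{2}$$

The following assumption is in force throughout.

**Assumption 1.**

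1. $J_1=J_1^\top$ is invertible, $Q=Q^\top$ is positive definite, both are constant, and $J_1Q$ has $n$ distinct eigenvalues.
2. Each $\mathcal L_c$ equals its own orthogonal complement for the form $(e,e')\mapsto e^\top J_1e'$.

The second item says that the terminations are lossless. The vector of *linear Casimirs* $\mathcal C(x)$ is the orthogonal projection of $\int_a^bx\,\mathrm ds$ onto $\mathcal L_a\cap\mathcal L_b$.

### 2.2 Channels and motions

Choose vectors $r_j$ with $J_1Qr_j=-r_j/\sigma_j$ and $r_i^\top Qr_j=|\sigma_j|\delta_{ij}$, listing the positive $\sigma_j$ first. With $x=\sum_jw_jr_j$, equation (1) becomes

$$\sigma_j\partial_tw_j+\partial_sw_j=0 .$$

We call $j$ a *channel*. It enters at $a$ and exits at $b$ if $\sigma_j>0$, and conversely if $\sigma_j<0$.

At the end $c$, put $g_j=(1-\sigma_j\dot c)\,w_j(t,c)$. Then $e_c=\sum_jg_jQr_j$ and $e_c^\top J_1e_c=-\sum_j\operatorname{sgn}(\sigma_j)g_j^2$. By Assumption 1, half of the $\sigma_j$ are positive, and (2) is equivalent to

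$$g^{\rm in}=Kg^{\rm out},\qquad K=\begin{bmatrix}0&R_a\\R_b&0\end{bmatrix}, \tag{3}$$

with orthogonal matrices $R_a,R_b$. Here $g_j^{\rm in}$ and $g_j^{\rm out}$ are the values at the entrance and exit of channel $j$.

**Definition 1.** Draw an arrow $j\to i$ whenever $K_{ij}\ne0$. The system is *connected* if the resulting graph is connected. It is *splitting* if $K$ is not a signed permutation matrix. The right end is *speed-preserving* if $R_b$ sends each channel $j$ into a single channel $j'$, with $\sigma_{j'}=-\sigma_j$.

Since $K$ is orthogonal, a set of channels that no arrow leaves is also a set that no arrow enters. In a connected system, every channel can therefore be reached from every other by a directed path.

Let $v_0=\min_j1/|\sigma_j|$. A *motion* is a continuous, piecewise smooth pair $a<b$ on an interval $[0,T]$, whose one-sided derivatives have modulus less than $v_0$. It is *closed* if $[a,b]=[0,1]$ at $t=0$ and $t=T$. For $0<\varepsilon<v_0$ we use two classes of closed motions, with $T$ unrestricted:

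- $\mathcal M_\varepsilon^{\rm one}$, defined by $a\equiv0$ and $|\dot b|\le\varepsilon$;
- $\mathcal M_\varepsilon^{\rm small}$, defined by $|a|,|b-1|,|\dot a|,|\dot b|\le\varepsilon$ and $\dot a\dot b=0$.

Both classes satisfy the condition $\dot a\dot b\ge0$ of [1]. A *solution* is a family $w_j=f_j(t-\sigma_js)$, with $f_j\in L_2$, that satisfies (3) almost everywhere.

## 3 Control by boundary motion

### 3.1 Dynamics and conserved quantities

Introduce

$$\tau=\int_0^t\frac{\mathrm dt'}{b-a},\qquad z(\tau,\zeta)=(b-a)\,w\big(t,a+(b-a)\zeta\big),\quad 0<\zeta<1 .$$

Equip $X=L_2((0,1),\mathbb R^n)$ with $\langle y,z\rangle=\sum_j|\sigma_j|\int_0^1\bar y_jz_j\,\mathrm d\zeta$. When $[a,b]=[0,1]$ we identify $x$ with $z$, so that $\|x\|^2=2H(x)$. The chain rule gives

$$\partial_\tau z=\mathcal J\mathcal Qz,\qquad \mathcal Q=\operatorname{diag}\Big(1-\sigma_j\big((1-\zeta)\dot a+\zeta\dot b\big)\Big), \tag{4}$$

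where $(\mathcal J\gamma)_j=-\gamma_j'/\sigma_j$ on the domain $\{\gamma\in H^1:\gamma^{\rm in}=K\gamma^{\rm out}\}$.

The operator $\mathcal J$ is skew-adjoint, has compact resolvent, and does not depend on the motion. Its kernel consists of the constant vectors $\xi$ with $K\xi=\xi$, that is, with $\sum_j\xi_jQr_j\in\mathcal L_a\cap\mathcal L_b$. Hence

$$X_0:=\{x:\mathcal C(x)=0\}=(\ker\mathcal J)^\perp=\operatorname{ran}\mathcal J .$$

On $X_0$ we have the continuous symplectic form $\Omega(y,z)=\langle\mathcal J^{-1}y,z\rangle$.

**Lemma 1.** *For every motion and initial state there is a unique solution. The propagator $\Phi$, which maps the initial value of $z$ to its final value, is bounded on $X$. It preserves $\mathcal C$, and it preserves $\Omega$ on $X_0$. Moreover,*

$$\dot H=\dot aF_a-\dot bF_b,\qquad F_c=\tfrac12\,x(t,c)^\top e_c\ge0 . \tag{5}$$

*If the system is not splitting, then*

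$$\mathcal I(x)=\sum_j|\sigma_j|\int_a^b|w_j|\,\mathrm ds \tag{6}$$

*is conserved as well.*

*Proof.* See Appendix A.

The force $F_c$ is the radiation pressure, and (5) is the power balance of [1] under the terminations (2). By (4), a propagator depends only on $\dot a$ and $\dot b$ as functions of $\tau$. It is therefore unchanged when the motion is translated, or dilated by the same factor in $s$ and $t$.

### 3.2 Illustrative example: one transmission line

For a TL, the state $x=(q,\phi)$ consists of the charge and flux densities, $Qx=(V,I)$, and $e_c=(V-\dot c\phi,\ I-\dot cq)$. A sliding short circuit imposes $V-\dot c\phi=0$.

Since $n=2$, the system is never splitting. By (6) and the Cauchy–Schwarz inequality, every closed motion leaves at least the energy $\mathcal I(x_0)^2/(2\sum_j|\sigma_j|)$ in the line, where $x_0$ is the initial state.

### 3.3 The controllability criterion

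**Definition 2.** The system is *approximately controllable with a class $\mathcal N$* of closed motions if, for every $x_0\ne0$, the states reachable from $x_0$ by motions in $\mathcal N$ are dense in $\{x\in X:\mathcal C(x)=\mathcal C(x_0)\}$.

The restrictions in this definition are unavoidable. The zero state is fixed and $\mathcal C$ is conserved. Bounded states stay bounded, so exact controllability in $X$ is impossible.

**Theorem 1.** *Let Assumption 1 hold and let $0<\varepsilon<v_0$. The following are equivalent.*

1. *The system is connected and splitting.*
2. *It is approximately controllable with $\mathcal M_\varepsilon^{\rm one}$.*
3. *It is approximately controllable with $\mathcal M_\varepsilon^{\rm small}$.*
4. *It is approximately controllable with the class of all closed motions.*

*If the right end is speed-preserving, these statements are also equivalent to approximate controllability with $\mathcal M_\varepsilon^{\rm one}\cap\mathcal M_\varepsilon^{\rm small}$.*

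One motion can also steer several states at once.

**Theorem 2.** *Let the system be connected and splitting, and let $\mathcal N$ be $\mathcal M_\varepsilon^{\rm one}$ or $\mathcal M_\varepsilon^{\rm small}$. Let $(x_1,\dots,x_r)$ and $(y_1,\dots,y_r)$ each be linearly independent in $X_0$. Then $\max_i\|\Phi x_i-y_i\|$ can be made arbitrarily small by a motion in $\mathcal N$ if and only if*

$$\Omega(x_i,x_j)=\Omega(y_i,y_j)\quad\text{for all }i,j .$$

*Proof of Theorems 1 and 2.* See Appendix E.

### 3.4 The spectrum under uniform motion

Let $a\equiv0$ and $\dot b\equiv v$. Then (4) has the constant generator

$$A_v=\mathcal J\mathcal Q_v,\qquad \mathcal Q_v=I-vB,\qquad B=\operatorname{diag}(\sigma_j\zeta).$$

We consider it on the whole interval $\mathcal V=\{v:\sigma_jv<1\text{ for all }j\}$. It is skew-adjoint for $\langle y,z\rangle_v=\langle y,\mathcal Q_vz\rangle$ and has compact resolvent. The transit time of channel $j$, measured in $\tau$, is

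$$\ell_j(v)=\int_0^1\frac{|\sigma_j|\,\mathrm d\zeta}{1-\sigma_jv\zeta}=-\frac{\operatorname{sgn}\sigma_j}{v}\log(1-\sigma_jv). \tag{7}$$

Let $t_j(\zeta)\ge0$ be the same integral taken between the entrance of the channel and $\zeta$. The solutions of $A_v\psi=i\omega\psi$ are

$$\psi_j=\frac{\xi_je^{-i\omega t_j(\zeta)}}{1-\sigma_jv\zeta},\qquad \xi=KD\xi,\qquad D=\operatorname{diag}\big(e^{-i\omega\ell_j(v)}\big). \tag{8}$$

**Theorem 3.** *Let the system be connected and splitting. All but countably many $v\in\mathcal V$ have the following properties.*

- *(a) The nonzero eigenvalues of $A_v$ are simple. Write them as $i\omega_k$, $k\in\mathbb Z\setminus\{0\}$, with $\langle\cdot,\cdot\rangle_v$-orthonormal eigenfunctions $\psi^k$, such that $\omega_{-k}=-\omega_k$ and $\psi^{-k}=\overline{\psi^k}$. Put $\omega_0=0$.*
- *(b) If $\omega_l-\omega_k=\omega_{l'}-\omega_{k'}\ne0$ for integers $k,l,k',l'$, then $(l',k')=(l,k)$ or $(l',k')=(-k,-l)$.*
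- *(c) $\beta_{lk}:=\langle\psi^l,B\psi^k\rangle\ne0$ for all nonzero $k,l$.*

*Proof.* See Appendix B.

Call such a velocity *regular*. For a regular $v$, let $X_N\subset X_0$ consist of the real functions in the span of $\psi^{\pm1},\dots,\psi^{\pm N}$. Let $\mathrm{Sp}_N$ be the group of linear maps of $X_N$ that preserve $\Omega$, extended by the identity on the $\langle\cdot,\cdot\rangle_v$-orthogonal complement. Write $\mathcal P(\mathcal N)$ for the strong operator closure of the propagators of a class $\mathcal N$.

**Lemma 2.** *If $v\in(0,\varepsilon)$ is regular, then $\mathrm{Sp}_N\subset\mathcal P(\mathcal M_\varepsilon^{\rm one})$ for every $N$.*

*Proof.* See Appendix C.

The motions in Lemma 2 make large excursions. The next lemma removes them.

**Lemma 3.** *We have $\mathcal P(\mathcal M_\varepsilon^{\rm one})\subset\mathcal P(\mathcal M_\varepsilon^{\rm small})$. If the right end is speed-preserving, then $\mathcal P(\mathcal M_\varepsilon^{\rm one})=\mathcal P(\mathcal M_\varepsilon^{\rm one}\cap\mathcal M_\varepsilon^{\rm small})$.*

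*Proof.* See Appendix D.

### 3.5 Illustrative example continued: two transmission lines

Take two TLs with $L_1C_1\ne L_2C_2$ and impedances $Z_i=\sqrt{L_i/C_i}$. Join them at the fixed end $s=0$, so that $V_1=V_2$ and $I_1=-I_2$ there. Short-circuit both with one bar sliding at $s=b(t)$. Then

$$R_b=-I_2,\qquad R_a=\begin{bmatrix}\rho&\sqrt{1-\rho^2}\\ \sqrt{1-\rho^2}&-\rho\end{bmatrix},\qquad\rho=\frac{Z_2-Z_1}{Z_2+Z_1},$$

where $I_2$ in the first formula is the identity matrix. The system is connected and its right end is speed-preserving. Its only linear Casimir is the loop flux $\int(\phi_1-\phi_2)\,\mathrm ds$.

If $Z_1=Z_2$, the invariant (6) survives. If $Z_1\ne Z_2$, however small the mismatch, arbitrarily small and slow vibrations of the bar steer every nonzero state arbitrarily close to every state with the same loop flux.

## 4 Application to energy extraction

By (5), a closed motion extracts the work

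$$W=\int_0^T(\dot bF_b-\dot aF_a)\,\mathrm dt=H(x_0)-H(\Phi x_0).$$

Following Willems [18], the supremum of $W$ over a class $\mathcal N$ is the *available storage*. A functional $E$ is a *storage function* if $E(\Phi x_0)\le E(x_0)-W$ for all $x_0$ and all motions in $\mathcal N$.

**Corollary 1.** *Let the system be connected and splitting, and let $\mathcal N$ be $\mathcal M_\varepsilon^{\rm one}$ or $\mathcal M_\varepsilon^{\rm small}$. The available storage at $x_0$ is*

$$H(x_0)-\min\{H(x):\mathcal C(x)=\mathcal C(x_0)\}.$$

*Every continuous storage function on $X$ is the sum of $H$ and a function of $\mathcal C$.*

*Proof.* See Appendix E.

For the two mismatched lines, only the energy of the trapped loop current cannot be recovered. If $\mathcal L_a\cap\mathcal L_b=\{0\}$, the available storage is the whole Hamiltonian.

## 5 Conclusions

Under Assumption 1, boundary motion gives approximate controllability on the Casimir level sets exactly when the reflections are connected and split a wave. The single TL, for which the moving-boundary port is severely limited, is therefore not representative of systems with several wave speeds.

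The proof gives no bound on the control time. It does not cover repeated characteristic velocities or zero-order terms. We also leave open whether small motions of a single end suffice when that end is not speed-preserving.

# Appendix

## A Proof of Lemma 1

The maps $t\mapsto t-\sigma_jc(t)$ are increasing and bi-Lipschitz, so solutions have $L_2$ traces. On a time interval shorter than the least crossing time, the initial state determines $g^{\rm out}$. Equation (3) then determines $g^{\rm in}$, and hence the solution. Each step is bounded in $L_2$, and finitely many steps cover $[0,T]$.

The identities below are understood in integrated form. Each is first derived, with its boundary terms, for smooth $f_j$. It is then extended to $f_j\in L_2$ by density, and only afterwards are the boundary conditions used.

For $e\in\mathcal L_a\cap\mathcal L_b$ we have $e^\top J_1(e_b-e_a)=0$, so $\mathcal C$ is conserved. Next,

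$$\dot H=\Big[\tfrac12x^\top QJ_1Qx+\tfrac12\dot c\,x^\top Qx\Big]_{c=a}^{c=b}=\Big[\tfrac12e_c^\top J_1e_c-\dot cF_c\Big]_{c=a}^{c=b},$$

and $e_c^\top J_1e_c=0$. This gives (5), with $F_c=\frac12\sum_j|\sigma_j|(1-\sigma_j\dot c)w_j^2\ge0$. Similarly,

$$\dot{\mathcal I}=\sum_j\big(|g_j^{\rm in}|-|g_j^{\rm out}|\big),$$

which vanishes if $K$ is a signed permutation matrix.

For smooth $\gamma$ in the domain of $\mathcal J$, integration by parts gives $\partial_\tau\langle\gamma,z\rangle=-\langle\mathcal J\gamma,\mathcal Qz\rangle$. Let $\Pi_N$ be the spectral projection of $\mathcal J$ onto its nonzero eigenvalues of modulus at most $N$. For solutions $y,z$ in $X_0$,

$$\partial_\tau\Omega(\Pi_Ny,\Pi_Nz)=\langle\mathcal Qy,\Pi_Nz\rangle-\langle\Pi_Ny,\mathcal Qz\rangle .$$

The right side tends boundedly to zero as $N\to\infty$, so $\Omega$ is conserved. ∎

We record one more identity. Let the motion be smooth. Let $z$ be the difference between a solution and a smooth function satisfying the boundary conditions, and write $\partial_\tau z=\mathcal J\mathcal Qz+f$. Then

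$$\partial_\tau\langle z,\mathcal Qz\rangle=\langle z,(\partial_\tau\mathcal Q)z\rangle+2\operatorname{Re}\langle\mathcal Qz,f\rangle, \tag{A.1}$$

because the boundary term $|(\mathcal Qz)^{\rm in}|^2-|(\mathcal Qz)^{\rm out}|^2$ vanishes.

## B Proof of Theorem 3

### B.1 Analytic branches

For the moment, let $\ell_1,\dots,\ell_n$ be arbitrary positive real-analytic functions on an open interval, and put $\ell=\operatorname{diag}(\ell_j)$. Let $P=i\,\mathrm d/\mathrm dy$ on $\{f\in H^1((0,1),\mathbb C^n):f(0)=Kf(1)\}$. The solutions of $Pf=\omega\ell f$ are $f_j=\xi_je^{-i\omega\ell_jy}$ with $\xi=KD\xi$.

The operators $\ell^{-1/2}P\ell^{-1/2}$ are self-adjoint with compact resolvent. They form a holomorphic family, being analytically similar to $\ell^{-1}P$, which has a fixed domain. By Rellich's theorem [19, Ch. VII, §3], the eigenvalues of such a family locally form real-analytic branches with analytic orthonormal eigenvectors, and a branch can be continued as long as it stays bounded. Differentiating $Pf=\omega\ell f$ along a branch and pairing with $f$ gives

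$$\omega'=-\omega\,\frac{\sum_j\ell_j'|\xi_j|^2}{\sum_j\ell_j|\xi_j|^2}. \tag{B.1}$$

Hence every branch extends to the whole interval, and it is either identically zero or nowhere zero. There are countably many branches, and at each point their eigenvectors form an orthonormal basis. For the functions (7), formula (8) turns this basis into an analytic $\langle\cdot,\cdot\rangle_v$-orthonormal eigenbasis of $A_v$.

The functions $\log(1-\sigma_jv)$ are linearly independent, because the $\sigma_j$ are distinct and nonzero. Consequently, any subfamily of the numbers (7) is rationally independent for all but countably many $v$ at which it is defined.

### B.2 Three local facts

For a set $S$ of channels put $p_S(\omega,v)=\det(I-K_{SS}D_S)$, where $D_S=D_{SS}$ and $p_\emptyset=1$. For real $\omega$ the matrix $KD$ is unitary. Therefore $p_S=0$ if and only if $\xi=KD\xi$ has a nonzero solution supported in $S$.

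Suppose that $S$ contains a channel with $\sigma_j>0$. Let $*$ be the channel of $S$ with the largest $\sigma_j$, and put

$$U=S\setminus\{*\},\qquad v_*=1/\sigma_*,\qquad h(v)=1/\ell_*(v).$$

As $v\uparrow v_*$, we have $h(v)\to0$. The functions $\ell_j$, $j\in U$, remain positive and analytic near $v_*$. Since $K_{**}=0$, the Schur complement formula gives

$$p_S=p_U\,\big(1-e^{-i\omega\ell_*}\Theta\big),\qquad\Theta=K_{*U}D_U\eta,\qquad\eta=(I-K_{UU}D_U)^{-1}K_{U*}. \tag{B.2}$$

Both $p_U$ and $p_U\Theta$ are polynomials in the entries of $D_U$.

**Fact 1.** *If $F(h,v)$ is analytic near $(0,v_*)$ and $F(h(v),v)=0$ for all $v<v_*$ near $v_*$, then $F\equiv0$.*

Suppose not. After dividing by a power of $v-v_*$, we have $F(h,v_*)=c\,h^d+O(h^{d+1})$ with $c\ne0$. Since $v_*-v=v_*e^{-v/h(v)}$ is smaller than every power of $h(v)$, we get $F(h(v),v)\sim c\,h(v)^d$. This is a contradiction.

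**Fact 2.** *Let $F\not\equiv0$ be analytic near a real point $(\omega_*,v_*)$. Let $\omega(v)$ be real and continuous, with $\omega(v)\to\omega_*$ as $v\uparrow v_*$. Then, for $v<v_*$ near $v_*$, the number $F(\omega(v),v)$ is a real multiple of $e^{i\varphi(v)}$, where $\varphi$ is real, bounded and continuous.*

By the Weierstrass preparation theorem and Puiseux's theorem, $F$ is the product of a nonvanishing analytic function, a power of $v_*-v$, and finitely many factors $\omega-\lambda(v)$. Each $\lambda$ is a convergent power series in a root of $v_*-v$. For $v<v_*$ near $v_*$, its imaginary part is thus either identically zero or of one strict sign. So each factor $\omega(v)-\lambda(v)$ is real or stays in an open half-plane, which proves the claim.

**Fact 3.** *The functions $\eta$ and $\Theta$ extend analytically to a neighbourhood of $(0,v_*)$, in which $p_U\ne0$ for $\omega\ne0$. Moreover, $\Theta(0,v)$ is a real constant $\Theta_0$.*

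Let $Y=\ker(I-K_{UU})$. A vector of $Y$, extended by zero, is fixed by the isometry $K$, and hence also by $K^\top$. Thus $Y$ reduces $K_{UU}$, $K_{*U}Y=0$, and $K_{U*}\perp Y$.

Write the system $(I-K_{UU}D_U)\eta=K_{U*}$ in the splitting $Y\oplus Y^\perp$. With $P_Y$ the orthogonal projection, its $Y$-rows read $P_Y(I-D_U)\eta=0$. Divide these rows by $\omega$. The new matrix is analytic, and at $\omega=0$ it is block triangular with the invertible diagonal blocks

$$iP_Y\operatorname{diag}(\ell_j)_{j\in U}\big|_Y\qquad\text{and}\qquad(I-K_{UU})\big|_{Y^\perp}.$$

This proves the first assertion. The $Y^\perp$-component of $\eta(0,v)$ is real and independent of $v$, and it alone determines $\Theta(0,v)$.

### B.3 The form of a nonzero branch

Call $S$ *carrying* if $p_S(\omega(v),v)\equiv0$ for some real-analytic, real-valued, nowhere zero function $\omega$ on an open subinterval of $\{v>0:\sigma_jv<1\text{ for }j\in S\}$. The set of all channels is carrying. We show that no other set is.

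Let $S$ be a minimal carrying set, and let $\omega$ be any function as above. The set $S$ contains a channel with $\sigma_j>0$, since otherwise $K_{SS}=0$. We use the notation of B.2.

*Step 1: $\omega(v)$ has a finite limit at $v_*$.* Apply B.1 on $(0,v_*)$, with the transit times (7) for $j\in S$ and with $\ell_j\equiv1$ otherwise. The function $\omega$ agrees with one of the countably many branches at uncountably many points, hence identically. It therefore extends to $(0,v_*)$ without zeros, and $p_S(\omega(v),v)\equiv0$ there by analyticity.

We have $\ell_*'>0$, and the other quotients $\ell_j'/\ell_j$ are bounded near $v_*$. By (B.1), $(\log|\omega|)'$ is bounded above near $v_*$. So $\omega(v)$ has a finite limit $\omega_*$.

*Step 2: the limit is zero.* By minimality, $p_U(\omega(v),v)$ is nonzero outside a discrete subset of $(0,v_*)$. Outside that subset, (B.2) gives $e^{i\omega\ell_*}=\Theta$.

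Apply Fact 2 to $p_U$ and to $p_U\Theta$. We obtain $e^{2i\omega\ell_*}=e^{2i\varphi}$ on a dense set near $v_*$, with $\varphi$ bounded and continuous. By continuity, $\omega\ell_*-\varphi$ is constant there. Thus $\omega\ell_*$ is bounded, and $\omega_*=0$.

*Step 3: an equation for the branch.* By Fact 3, $e^{i\omega\ell_*}\to\Theta_0$, so $\Theta_0=\pm1$. Write $\Theta=\Theta_0e^{i\theta(\omega,v)}$, with $\theta$ analytic near $(0,v_*)$ and $\theta(0,v)=0$. Then $\omega\ell_*-\theta(\omega,v)$ is a constant $\kappa\in\pi\mathbb Z$ along the branch near $v_*$.

Now regard $h$ as an independent variable. By the implicit function theorem, the equation

$$\omega=h\big(\kappa+\theta(\omega,v)\big) \tag{B.3}$$

has a unique small solution $W_\kappa(h,v)=\kappa h+O(h^2)$, analytic near $(0,v_*)$. Hence

$$\omega(v)=W_\kappa(h(v),v). \tag{B.4}$$

Since $W_0\equiv0$, we have $\kappa\ne0$.

*Step 4: no wave leaks out of $S$.* Fact 1, applied to $\operatorname{Im}W_\kappa$, shows that $W_\kappa$ is real for all real $(h,v)$ near $(0,v_*)$. By (B.3), $\theta(W_\kappa,v)$ is then real. Since $\kappa\ne0$, the map $(h,v)\mapsto(W_\kappa,v)$ is a local diffeomorphism. So $\theta$ is real, and $|\Theta|=1$, for all real $(\omega,v)$ near $(0,v_*)$.

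Order the channels as $*$, $U$, $S^c$. The matrix $K$ maps $(1,D_U\eta,0)$ to a vector whose first two blocks are $\Theta$ and $\eta$. These blocks already account for the whole norm. Therefore

$$K_{i*}+K_{iU}D_U(I-K_{UU}D_U)^{-1}K_{U*}=0\qquad(i\notin S) \tag{B.5}$$

for all small real $\omega\ne0$.

Fix $v$ near $v_*$ at which the $\ell_j(v)$, $j\in U$, are rationally independent. Distinct monomials in $d_j=e^{-i\omega\ell_j}$ then have distinct frequencies. After clearing denominators, we see that (B.5) is an identity between rational functions of independent variables $d_j$.

The Taylor series of its left side at $d=0$ is a sum over the paths from $*$ to $i$ with intermediate vertices in $U$. Each path contributes the product of its entries of $K$, times the product of the $d_j$ at its intermediate vertices.

If $S^c\ne\emptyset$, take a shortest directed path from $*$ to $S^c$, ending at $i$. Any path to $i$ with the same monomial is also shortest, so it visits the same vertices in order of their distance from $*$. It is therefore the same path. The coefficient of this monomial is nonzero, which contradicts (B.5).

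Thus only the set of all channels is carrying. From now on $S$ is that set, and Steps 1–4 apply to every nonzero branch of $A_v$.

Distinct nonzero branches have distinct labels $\kappa$. Otherwise they would coincide near $v_*$ by (B.4), their common eigenspace would contain a nonzero vector with $\xi_*=0$, and $U$ would be carrying. The label equals $\lim\omega\ell_*$, so the conjugate branch $-\omega$ has label $-\kappa$. We give the zero function the label $0$, which is consistent with (B.4).

### B.4 Splitting makes the phase nonlinear

For real arguments, $\Theta(-\omega,v)=\overline{\Theta(\omega,v)}$ and $\theta$ is real. So $\theta$ is odd in $\omega$. Suppose that $\theta=\theta_1(v)\,\omega$.

Fix $v$ near $v_*$ with rationally independent $\ell_j(v)$, $j\in U$. By analytic continuation, $\Theta=\Theta_0e^{i\theta_1\omega}$ for $\omega=-it$ with $t$ large. There, the Taylor series of $\Theta$ in $d$ is an absolutely convergent Dirichlet series in $t$ with distinct exponents. By uniqueness of Dirichlet series, it has only one term. So $\Theta=\Theta_0d^\alpha$ for a multi-index $\alpha$, and

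$$\det\big(I-K\operatorname{diag}(d)\big)=p_U(d)\,\big(1-\Theta_0d_*d^\alpha\big).$$

The left side has degree at most one in each variable. Hence $\alpha_j\le1$, and $p_U$ involves no variable from $S'=\{*\}\cup\operatorname{supp}\alpha$. Setting the other variables to zero gives

$$\det\big(I-K_{S'S'}\operatorname{diag}(d_j)_{j\in S'}\big)=1-\Theta_0\prod_{j\in S'}d_j .$$

The contraction $K_{S'S'}$ thus has determinant $\pm1$, so it is orthogonal and no arrow leaves $S'$. By connectedness, $S'$ contains all channels. The last identity then says that every nonempty proper principal minor of $K$ vanishes.

Take a shortest directed cycle. There are no arrows between its vertices other than its own, so its principal minor is nonzero. It must therefore contain all channels, and its arrows are the only arrows of the graph. Then $K$ is a signed permutation matrix, contrary to the splitting hypothesis.

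Consequently,

$$\theta=\theta_1(v)\,\omega+\theta_p(v)\,\omega^p+O(\omega^{p+2})$$

for some odd $p\ge3$ with $\theta_p\not\equiv0$. With $\tilde h=h/(1-h\theta_1(v))$, equation (B.3) gives

$$W_\kappa=\kappa\tilde h+\theta_p(v)\,\kappa^p\,\tilde h^{p+1}+O(h^{p+2}). \tag{B.6}$$

### B.5 Gaps and couplings

Consider branches with labels $\kappa_1\ne\kappa_2$ and $\kappa_3,\kappa_4$, where the label $0$ is allowed. Suppose that the difference of the first two equals the difference of the last two for all $v$. By (B.4) and Fact 1,

$$W_{\kappa_1}-W_{\kappa_2}\equiv W_{\kappa_3}-W_{\kappa_4}.$$

By (B.6),

$$\kappa_1-\kappa_2=\kappa_3-\kappa_4=:2\delta\neq0,\qquad\kappa_1^p-\kappa_2^p=\kappa_3^p-\kappa_4^p .$$

The polynomial $(\mu+\delta)^p-(\mu-\delta)^p$ is even in $\mu$ and strictly monotone for $\mu\ge0$. Hence $\kappa_3+\kappa_4=\pm(\kappa_1+\kappa_2)$. That is, $(\kappa_3,\kappa_4)$ equals $(\kappa_1,\kappa_2)$ or $(-\kappa_2,-\kappa_1)$.

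Next take two nonzero branches $\omega,\tilde\omega$ with eigenfunctions $\psi,\tilde\psi$. Near $v_*$, Fact 3 lets us rescale each vector $\xi$ to $(1,e^{-i\omega\ell_*}\eta)$, which is bounded. The channels in $U$ then make a bounded contribution to $\langle\tilde\psi,B\psi\rangle$. After the substitution $y=t_*(\zeta)$, the channel $*$ contributes

$$\int_0^{\ell_*}\frac{e^{vy}-1}{v}\,e^{i(\tilde\omega-\omega)y}\,\mathrm dy .$$

Since $\tilde\omega-\omega\to0$, the modulus of this integral is asymptotic to $e^{v\ell_*}/v^2$, which tends to infinity. So the coupling is not identically zero.

Every failure of (a), (b) or (c) is therefore a zero of one of countably many analytic functions on $\mathcal V$, none of which vanishes identically. These zeros form a countable set. ∎

## C Proof of Lemma 2

Each class of closed motions is stable under concatenation, and operator multiplication is separately strongly continuous. Hence each set $\mathcal P(\mathcal N)$ that we use is a semigroup.

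*Step 1: generators.* In the coordinates $y_k=\langle\psi^k,y\rangle_v$ we have

$$\Omega(y,z)=\sum_{k\ne0}\frac{i\,\bar y_kz_k}{\omega_k}.$$

So $\Omega$ is nondegenerate on $X_N$. The Lie algebra of $\mathrm{Sp}_N$ consists of the matrices $G_{lk}=i\omega_lM_{lk}$, $0<|k|,|l|\le N$, where $M$ is Hermitian and $M_{-l,-k}=\overline{M_{lk}}$.

Fix such indices $k\ne l$ and a number $\mu\in\mathbb C$. Put $\nu=\omega_l-\omega_k$. Complete the $\psi^m$ to an eigenbasis by adding an orthonormal basis of $\ker A_v$, and define $\beta_{m'm}$ for the completed basis by the same formula. Set

$$M_{m'm}=\begin{cases}-\mu\,\beta_{m'm}&\text{if }\omega_{m'}-\omega_m=\nu,\\-\bar\mu\,\beta_{m'm}&\text{if }\omega_{m'}-\omega_m=-\nu,\\0&\text{otherwise,}\end{cases}\qquad G_{m'm}=i\omega_{m'}M_{m'm}.$$

By (b), only the entries $(l,k)$, $(-k,-l)$, $(k,l)$ and $(-l,-k)$ can be nonzero. So $G$ lies in the Lie algebra of $\mathrm{Sp}_N$. By (c), the entry $M_{lk}$ takes every complex value as $\mu$ varies.

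These matrices span all admissible $M$ with zero diagonal. Commutators of two generators with $l=-k$ supply the diagonal. A connected Lie group is generated by any family of one-parameter subgroups whose generators generate its Lie algebra [20]. Since $\mathrm{Sp}_N$ is connected and $\mu$ is arbitrary, it suffices to prove that $e^G\in\mathcal P(\mathcal M_\varepsilon^{\rm one})$.

*Step 2: averaging.* For small $\delta>0$, prescribe

$$\dot b=v+\delta u(\tau),\qquad u=\mu e^{i\nu\tau}+\bar\mu e^{-i\nu\tau},\qquad0\le\tau\le1/\delta .$$

This defines a motion with $|\dot b|\le\varepsilon$, through $\partial_\tau\log b=\dot b$ and $\mathrm dt=b\,\mathrm d\tau$. Let $\Phi_\delta$ be its propagator. We have $\mathcal Q=\mathcal Q_v(I-\delta u\tilde B)$ with $\tilde B=\mathcal Q_v^{-1}B$, so $\partial_\tau\mathcal Q=O(\delta)$. By (A.1) and Gronwall's inequality, the $\Phi_\delta$ are uniformly bounded.

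Let $y$ be a finite combination of eigenfunctions. Write $e^{rG}y=\sum_my_m(r)\psi^m$ for $0\le r\le1$; this is again a finite sum. We seek an approximate solution

$$z^{\rm app}=(I-\delta u\tilde B)^{-1}(z_0+\delta z_1),\qquad z_0=\sum_my_m(\delta\tau)\,e^{i\omega_m\tau}\psi^m .$$

Then $\mathcal J\mathcal Qz^{\rm app}=A_v(z_0+\delta z_1)$. The terms of order $\delta$ in (4) cancel if, with $r=\delta\tau$ frozen,

$$(\partial_\tau-A_v)z_1=-\sum_m\Big(y_m'(r)\,e^{i\omega_m\tau}\psi^m+y_m(r)\,\partial_\tau\big(ue^{i\omega_m\tau}\big)\,\tilde B\psi^m\Big).$$

The right side is a finite sum $\sum_\lambda e^{i\lambda\tau}f_\lambda(r)$. If $\lambda=\omega_{m'}$ is an eigenfrequency, then

$$\langle\psi^{m'},f_\lambda\rangle_v=-y_{m'}'+\sum_mG_{m'm}y_m=0 .$$

We may therefore take

$$z_1=\sum_\lambda e^{i\lambda\tau}(i\lambda-A_v)^{-1}f_\lambda(\delta\tau),$$

using the reduced resolvent at eigenvalues.

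The function $z^{\rm app}$ is smooth and satisfies the boundary conditions exactly. It solves (4) up to a residual $O(\delta^2)$ in $X$, uniformly on $[0,1/\delta]$, and $z^{\rm app}(0)=y+O(\delta)$. By (A.1) and Gronwall's inequality,

$$\Phi_\delta y=e^{A_v/\delta}e^Gy+O(\delta).$$

By density and uniform boundedness, $\Phi_\delta-e^{A_v/\delta}e^G\to0$ strongly.

*Step 3: closing the motion.* Dirichlet's approximation theorem and a diagonal argument give times $\tau_j\to\infty$ such that $e^{\tau_jA_v}\to I$ and $e^{\tau_jA_{-v}}\to I$ strongly.

Take $\delta=1/\tau_j$. At the end of the modulation, $\log b=v\tau_j+O(\delta)$. Returning to $b=1$ at velocity $-v$ takes the $\tau$-time $\tau_j+O(\delta)$. The propagators of these returns are uniformly bounded and tend strongly to $I$. The propagators of the resulting closed motions therefore tend strongly to $e^G$. ∎

## D Proof of Lemma 3

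Here $(\omega_k(v),\xi^k(v),\psi^k(v))$ denotes the full analytic eigenbasis of B.1 near $v=0$. Define a unitary group by

$$\Gamma_\alpha\psi^k(0)=e^{i\alpha\omega_k'(0)}\psi^k(0),\qquad\alpha\in\mathbb R .$$

*Step 1: slow changes of length.* Choose $\tau_m\to\infty$ with $e^{i\tau_m\omega_k(0)}\to1$ for every $k$, and put $v_m=\alpha/\tau_m$.

Moving only $b$, at velocity $v_m$ for the $\tau$-time $\tau_m$, multiplies the length by $e^\alpha$. The propagator multiplies $\psi^k(v_m)$ by $e^{i\tau_m\omega_k(v_m)}$, which tends to $e^{i\alpha\omega_k'(0)}$. These propagators are uniformly bounded, and $\psi^k(v_m)\to\psi^k(0)$. So they tend strongly to $\Gamma_\alpha$.

Moving only $a$, at velocity $-v_m$ for the same $\tau$-time, also multiplies the length by $e^\alpha$. Now $\mathcal Q=\operatorname{diag}(1+\sigma_jv_m(1-\zeta))$, and the transit times are $\ell_j(-v_m)$. The vector $\xi^k(-v_m)$ thus gives an eigenfunction of frequency $\omega_k(-v_m)$, which again converges to $\psi^k(0)$. These propagators tend strongly to $\Gamma_{-\alpha}$.

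*Step 2: a small loop.* For $0<d\le\min(\varepsilon,\frac12)$, apply Step 1 along

$$[0,1]\to[0,1+d]\to[d,1+d]\to[d,1]\to[0,1].$$

Each of the first two legs contributes $\Gamma_{\log(1+d)}$, and each of the last two contributes $\Gamma_{\log(1-d)}$. So $\Gamma_{2\log(1-d^2)}\in\mathcal P(\mathcal M_\varepsilon^{\rm small})$. The reversed loop gives the inverse. Varying $d$ and repeating the loop, we obtain

$$\Gamma_\alpha\in\mathcal P(\mathcal M_\varepsilon^{\rm small})\qquad\text{for all }\alpha\in\mathbb R .$$

*Step 3: cutting a large motion.* Cut a motion of $\mathcal M_\varepsilon^{\rm one}$ into finitely many pieces, on each of which the relative change of $b$ is at most $\varepsilon$. Dilate a piece so that it starts at $[0,1]$. It ends at some $[0,e^\alpha]$, and its propagator $\Phi$ is unchanged.

Appending slow returns of the right end shows that $\Gamma_{-\alpha}\Phi\in\mathcal P(\mathcal M_\varepsilon^{\rm one}\cap\mathcal M_\varepsilon^{\rm small})$. By Step 2, $\Phi\in\mathcal P(\mathcal M_\varepsilon^{\rm small})$. Multiplying over the pieces proves the first assertion.

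Finally, suppose that the right end is speed-preserving. Paired channels $j,j'$ then satisfy $|\xi_j|=|\xi_{j'}|$ and

$$\ell_j'(0)=\tfrac12\sigma_j|\sigma_j|=-\ell_{j'}'(0).$$

By (B.1), $\omega_k'(0)=0$ for every $k$. So $\Gamma_\alpha=I$, Step 2 is not needed, and the second assertion follows. ∎

## E Proofs of Theorems 1 and 2 and of Corollary 1

**Theorem 1.** Assume statement 1. Let $x_0\ne0$ and $\mathcal C(x_1)=\mathcal C(x_0)$. The kernels

$$\ker A_v=\{\mathcal Q_v^{-1}\xi:K\xi=\xi\}$$

for different $v$ meet only in $0$. By Theorem 3, there is thus a regular $v\in(0,\varepsilon)$ with $x_0\notin\ker A_v$.

The splitting $X=\ker A_v\oplus X_0$ is $\langle\cdot,\cdot\rangle_v$-orthogonal. Since $x_1-x_0\in X_0$, we can write $x_i=\chi+y_i$ with the same $\chi\in\ker A_v$, with $y_0,y_1\in X_0$, and with $y_0\ne0$. After an arbitrarily small change of the target within its level set, also $y_1\ne0$.

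Let $P_N$ be the $\langle\cdot,\cdot\rangle_v$-orthogonal projection onto $X_N$. For large $N$, both $P_Ny_0$ and $P_Ny_1$ are nonzero. The symplectic group is transitive on nonzero vectors, so some $g_N\in\mathrm{Sp}_N$ maps the first to the second. Then

$$g_Nx_0-x_1=(I-P_N)(y_0-y_1)\longrightarrow0 .$$

Lemmas 2 and 3 now give statements 2 and 3, as well as controllability with the intersection of the two classes when the right end is speed-preserving. Each of these implies statement 4.

Conversely, suppose that the system is not connected. A state supported in one component of the graph stays there. Every channel carries nonzero states of zero mean, and these lie in $X_0$. So statement 4 fails.

Suppose instead that the system is not splitting. For $x_0\in X_0\setminus\{0\}$, the continuous invariant (6) keeps the reachable set away from $2x_0$. Again statement 4 fails. ∎

**Theorem 2.** Necessity follows from Lemma 1 and the continuity of $\Omega$.

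For sufficiency, fix a regular $v\in(0,\varepsilon)$. Choose $N_0$ such that the $P_{N_0}y_i$ are independent, and choose $z_j\in X_{N_0}$ with $\Omega(y_i,z_j)=\delta_{ij}$. For $N\ge N_0$ and a real $r\times r$ matrix $C$, put

$$y_i^N=P_Ny_i+\sum_jC_{ij}z_j .$$

The $\Omega$-Gram matrix of $(y_i^N)$ differs from that of $(P_Ny_i)$ by

$$C^\top-C+C\,[\Omega(z_i,z_j)]\,C^\top .$$

This map of $C$ does not depend on $N$, and at $C=0$ it is a submersion onto the skew-symmetric matrices. The Gram matrices of $(P_Nx_i)$ and $(P_Ny_i)$ have the same limit. We can therefore choose $C=C_N\to0$ so that $(y_i^N)$ and $(P_Nx_i)$ have equal Gram matrices for large $N$.

Both families are independent for large $N$. By Witt's extension theorem, some $g_N\in\mathrm{Sp}_N$ maps $P_Nx_i$ to $y_i^N$ for every $i$. Then

$$g_Nx_i=y_i^N+(I-P_N)x_i\longrightarrow y_i ,$$

and Lemmas 2 and 3 complete the proof. ∎

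**Corollary 1.** The formula for the available storage follows from Theorem 1 and the continuity of $H$. It is trivial for $x_0=0$.

Let $E$ be a continuous storage function. Then $E-H$ does not increase under any propagator of $\mathcal N$. By Theorem 1,

$$(E-H)(x_1)\le(E-H)(x_0)$$

whenever $x_0\ne0$ and $\mathcal C(x_1)=\mathcal C(x_0)$. Exchanging the two states, and using continuity at $0$, shows that $E-H$ is constant on every level set of $\mathcal C$. ∎
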